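# Small Explanations for Losing Strategies in ω-Regular Games: A Trichotomy under FPT ≠ W[1]

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a memoryless strategy loses a game that could have been won, the failure can be explained by a set of vertices at which different decisions lead to a win. Finding an explanation of the minimum size $k$ is known to be NP-hard already in reachability games. A human reader, however, does not need an optimal explanation. She needs one that stays small when the game is large. This paper investigates for which functions $g$ an explanation of size at most $g(k)$ can be computed efficiently.

For reachability games, explanations of size $O((1+\varepsilon)^k)$ are shown to be computable in polynomial time for every fixed $\varepsilon>0$. Assuming $\mathrm{FPT}\neq\mathrm{W}[1]$, this is optimal: a computable non-decreasing bound $g(k)\ge k$ is attainable if and only if it grows at least exponentially, even if the running time may contain an arbitrary computable factor $f(k)$. For safety games, the same assumption excludes every computable bound. These results extend to a classification of all fixed ω-regular objectives. Clopen objectives admit a polynomial bound, the other open objectives behave like reachability, and all remaining objectives behave like safety.

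## 1 Introduction

A controller for a reactive system can be viewed as a strategy in a game against the environment. When verification reveals that the controller violates its specification, a synthesis algorithm can replace it by a correct one. The replacement may have little in common with the original, however, and so it does not tell the designer what her mistake was. Research on causality in verification aims to supply this kind of information (see [2] for a survey).

Parreaux, Piribauer, and Baier [20] approach the question through the counterfactual idea of a most similar world: a losing strategy $\sigma$ is compared to the winning strategies closest to it. The vertices at which a winning strategy departs from $\sigma$ form an *explanation*. They show that some explanation can be computed in polynomial time. On the other hand, deciding whether there is one with at most $k$ vertices is NP-complete in reachability games.

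**Explanations of bounded size.** These two results leave open whether one can efficiently find an explanation that is short enough to be read.

**Example 1.** The environment issues one of $m$ requests by moving to one of the vertices $r_1,\dots,r_m$. The strategy $\sigma$ forwards each request to a common vertex $s$, where it moves to an error sink. All of $r_1,\dots,r_m,s$ also have an edge to the target. The attractor strategy uses the direct edges and hence changes $\sigma$ at every $r_i$. The explanation $\{r_1,\dots,r_m\}$ is even minimal with respect to inclusion. Nevertheless, the single vertex $s$ explains the failure. ⌟

We therefore ask the following question. Suppose that a strategy contains only $k$ mistakes, in the sense that its smallest explanation has size $k$. Can we efficiently find an explanation whose size is bounded by a function $g(k)$, however large the game is? Exhaustive search does not qualify, as the exponent of its running time grows with $k$.

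**The role of the objective.** A memoryless winning strategy in a reachability game never visits a vertex twice on the way to the target. Its changes to $\sigma$ can hence be ordered so that each relies only on earlier ones. This makes it possible to assemble an explanation from smaller ones, at the price of paying repeatedly for changes that could have been shared. In a safety game, changes can rely on each other in a circle. We show that this difference determines the answer to the question.

**Contributions.** Let $k$ be the minimum size of an explanation for a given memoryless strategy.

- For reachability games and every fixed $\varepsilon>0$, we compute an explanation of size $O((1+\varepsilon)^k)$ in polynomial time (Sec. 3). The main tool is a rounding procedure for a feedback vertex set problem with geometrically growing weights. Its loss does not depend on the number of weight levels.
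- Assuming $\mathrm{FPT}\ne\mathrm{W}[1]$, we show that exponential growth is necessary, even in acyclic games and with running time $f(k)\cdot|\mathcal G|^{O(1)}$. For safety games, no computable bound is attainable (Sec. 4). Both results come from one reduction, in which the answers of a player become the keys of the hash functions that test her later answers. The results carry over to smallest winning strategies and, in the reachability case, to shortest Horn derivations.
- Under the same assumption, we classify all fixed ω-regular objectives by their topological type (Sec. 5).

Table 1 summarizes the results.

| objective | examples | size attainable in polynomial time | excluded in FPT time if $\mathrm{FPT}\ne\mathrm{W}[1]$ |
|---|---|---|---|
| clopen | properties with a fixed horizon | $k^{O(1)}$ | |
| open, not closed | reachability, until | $O((1+\varepsilon)^k)$ for every $\varepsilon>0$ | every bound that is not exponential |
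| not open | safety, Büchi, co-Büchi, parity | | every bound |

*Table 1: Guarantees for a fixed ω-regular objective (Thms. 4, 10, and 14). Bounds are computable and non-decreasing (Def. 3).*

**Related work.** The closest works are [20] and the study of *strategy repair* by Gaillard, Patrizi, and Perelli [11]. Both prove NP-completeness for reachability games, and [11] provides an exact exponential algorithm and a polynomial-time heuristic. Games were used for the repair of programs earlier in [15]. Ehlers [8] shows that smallest winning strategies in safety games are NP-hard to approximate within any constant factor. We are not aware of an earlier polynomial-time guarantee for strategy repair that is independent of the size of the game.

The hardness proof in [20] starts from the directed feedback vertex set problem. That problem is fixed-parameter tractable [4], and a solution of size $O(k\log k\log\log k)$ can be found in polynomial time [21, 9]. Our lower bounds show that strategy repair is much harder than this special case. Our algorithm borrows from [21, 9] the technique of cutting at a distance threshold given by a linear program. Assembling solutions while ignoring what they share is classical [18]. For Horn derivations, it gives the folklore bound $2^k$.

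We use the notion of parameterized approximation from [5]. Under standard assumptions, no bound $g(k)$ is attainable for minimum satisfying assignments of monotone circuits [19] or for set cover [16]; see [14] for recent work. In those problems, only the selected inputs are paid for, while the choices at disjunctions are free. In a game, every choice that departs from $\sigma$ is paid for, so these results do not apply directly. Our lower bounds also differ from NP-hardness results that measure the error in terms of the input size, such as [1]. Indeed, exhaustive search distinguishes optimum at most $k$ from optimum at least $2^{\sqrt k}$ in quasi-polynomial time, since the second case requires $k\le\log^2|\mathcal G|$.

Three known ideas enter our reduction. Storing short fingerprints of all vertices of a clique in a single object is common in parameterized inapproximability [16, 17]. Deriving challenges from the messages of a prover goes back to Fiat and Shamir [10]. Polynomials in general position serve as a substitute for random functions in extremal combinatorics [3]. We combine these ideas so that an inconsistent player keeps creating new challenges for herself, while a consistent player does not.

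## 2 Preliminaries

We fix our notation. Background on games and automata can be found in [12], and on parameterized complexity in [7].

*Games.* A game $\mathcal G=(V,V_\Pi,v_{\mathsf i},\Delta,\lambda)$ consists of a finite directed graph $(V,\Delta)$ in which every vertex has a successor, the set $V_\Pi\subseteq V$ of vertices of player $\Pi$, an initial vertex $v_{\mathsf i}$, and a labeling $\lambda\colon V\to\Sigma$. The other vertices belong to the opponent. We put $|\mathcal G|=|V|+|\Delta|$. A *sink* is a vertex whose only successor is itself. A game is *acyclic* if its only cycles are the loops at sinks.

A *play* is an infinite walk from $v_{\mathsf i}$, and its *trace* is its sequence of labels. A *strategy* for $\Pi$ selects a successor after every finite prefix that ends in $V_\Pi$. It is *winning* for an objective $\Omega\subseteq\Sigma^\omega$ if the traces of all plays consistent with it lie in $\Omega$. It is an *MD-strategy* (memoryless deterministic) if its choices depend only on the current vertex. The *Hamming strategy distance* $d(\sigma,\tau)$ is the number of vertices at which the MD-strategies $\sigma$ and $\tau$ differ.

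In a *reachability game*, the labeling marks a set of target vertices that $\Pi$ has to visit. In a *safety game*, $\Pi$ has to avoid them. In both cases, if $\Pi$ can win, a winning MD-strategy exists and can be computed in polynomial time.

*Objectives.* The *residual* of $\Omega$ after $\alpha\in\Sigma^*$ is $\{\zeta\in\Sigma^\omega\mid\alpha\zeta\in\Omega\}$. If it equals $\Sigma^\omega$, then $\alpha$ is a *good prefix*. The objective is *open* if each of its words has a good prefix, *closed* if its complement is open, and *clopen* if it is both. By König's lemma, membership in a clopen objective depends only on a prefix of fixed length. An ω-regular objective has finitely many residuals, so its good prefixes form a regular language. Every non-empty ω-regular language contains an ultimately periodic word.

*Lassos.* Paths and cycles are simple, and a single vertex counts as a path. For $x\colon V\to\mathbb Q_{\ge0}$ and a set, path, or cycle $P$, we write $x(P)$ for the sum of $x$ over all vertices of $P$. The *support* of $x$ is the set of vertices where it is positive. A *lasso from $u$* is a pair $(P,Q)$ of a path $P$ starting in $u$ and a cycle $Q$ through the last vertex of $P$. A set that meets all lassos from $u$ meets all infinite walks from $u$.

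*Parameterized complexity.* We use the assumption $\mathrm{FPT}\ne\mathrm W[1]$ in the following equivalent form: for no computable $f$ can one decide in time $f(\kappa)\cdot n^{O(1)}$ whether a simple undirected graph with $n$ nodes has a clique of size $\kappa$.

## 3 Small explanations in reachability games

We first define the problem and state the algorithmic result (Sec. 3.1). We then develop the rounding procedure (Sec. 3.2) and use it to compute explanations (Sec. 3.3).

### 3.1 Definition

**Definition 2 (explanation).** Let $\mathcal G$ be a game with objective $\Omega$ and let $\sigma$ be an MD-strategy for $\Pi$. A set $E\subseteq V_\Pi$ is an *explanation* if $\Pi$ has a winning strategy that follows $\sigma$ whenever the current vertex is outside $E$. An explanation *from $u$* is an explanation in the game with initial vertex $u$. The minimum size of an explanation is denoted by $\mathrm{opt}(\mathcal G,\sigma)$.

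For reachability and safety, the explanations of [20] are the sets $\{v\mid\sigma(v)\neq\tau(v)\}$ for winning MD-strategies $\tau$. Definition 2 merely adds their supersets: given $E$, we find such a $\tau$ in polynomial time by solving the game in which $\Pi$ is bound to $\sigma$ outside $E$. So, in these games, $\mathrm{opt}(\mathcal G,\sigma)$ is the Hamming strategy distance from $\sigma$ to the closest winning MD-strategy.

**Definition 3 ($g$-approximation).** A *bound* is a computable non-decreasing function $g\colon\mathbb N\to\mathbb N$ with $g(k)\geq k$. It is *exponential* if there is a $c>1$ with $g(k)\ge c^k$ for all sufficiently large $k$.

A *$g$-approximation* is an algorithm that, given a game $\mathcal G$ that $\Pi$ can win and an MD-strategy $\sigma$, returns an explanation of size at most $g(k)$, where $k=\mathrm{opt}(\mathcal G,\sigma)$. It runs in *FPT time* if it takes at most $f(k)\cdot|\mathcal G|^{O(1)}$ steps for a computable non-decreasing $f$.

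**Theorem 4.** *Fix an integer $t\ge1$. Let $\mathcal G$ be a reachability game that $\Pi$ can win, $\sigma$ an MD-strategy, and $k=\mathrm{opt}(\mathcal G,\sigma)$. In time $|\mathcal G|^{t+O(1)}$, one can compute an explanation of size at most*
$$(16t)^{3\lceil k/t\rceil}.$$
*In particular, for every fixed $\varepsilon>0$, an explanation of size $O((1+\varepsilon)^k)$ can be computed in polynomial time.*

The algorithm works in rounds. In each round, it tries all ways to make $t$ changes and intercepts the remaining infinite plays at vertices for which explanations are already known. The sizes of the explanations grow by some factor per round, and $\lceil k/t\rceil$ rounds suffice. This factor has to be independent of $k$. The approximation ratios for feedback vertex sets in [21, 9] are unbounded, so we need a rounding procedure that exploits the geometric growth of the sizes.

### 3.2 Cutting lassos

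Throughout this section, $H$ is a directed graph with vertex weights $w\geq 0$. For a length function $x\ge 0$ on the vertices, let $\mathrm{cost}(x)=\sum_v w(v)x(v)$. All numbers are rational.

**Threshold cuts.** Fix $x$ and a vertex $s$. For every vertex $v$ reachable from $s$, let $D(v)$ be the minimum of $x(P)$ over all paths $P$ from $s$ to $v$. For $r>0$, define
$$I(v)=\big(D(v)-x(v),\,D(v)\big]\qquad\text{and}\qquad Y_r=\{v\mid r\in I(v)\}.$$
Note that $D(s)-x(s)=0$ and that $Y_r$ lies in the support of $x$.

**Lemma 5.** *The sets $Y_r$ have the following properties.*

1. *If $D(u)-x(u)<r\le D(v)$, then every path from $u$ to $v$ meets $Y_r$.*
2. *Given $0\le a<b$, one can find in polynomial time an $r\in(a,b)$ with $w(Y_r)\le \mathrm{cost}(x)/(b-a)$.*

*Proof.* For (1), let $v'$ be the first vertex on the path with $D(v')\ge r$. If $v'=u$, then $v'\in Y_r$ by assumption. Otherwise, its predecessor $p$ on the path satisfies $D(v')-x(v')\le D(p)<r$, and again $v'\in Y_r$.

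For (2), the interval $I(v)$ has length $x(v)$, so $\int_a^b w(Y_r)\,dr\le\mathrm{cost}(x)$. As $Y_r$ changes only at endpoints of the intervals, linearly many values of $r$ have to be tried. ∎

**Removing one summand.** The next lemma discards one summand of a length function while keeping all cycles almost as long as before. The loss depends on the total mass of that summand, but not on the size of the graph.

**Lemma 6.** *Let $x=y+z$ with $y,z\ge0$ and $\sum_v y(v)\le t$. Let $0<\delta<\gamma$ and assume that $x(Q)\ge\gamma$ for all cycles $Q$ of $H$. One can compute in polynomial time a subset $Y$ of the support of $x$ such that $z(Q)\ge\gamma-\delta$ for all cycles $Q$ of $H-Y$ and*
$$w(Y)\le 27\,t^2\,\delta^{-3}\,\mathrm{cost}(x).$$

*Proof.* We repeat the following step as long as the current graph has a cycle $Q$ with $z(Q)<\gamma-\delta$. Such a cycle can be found by a shortest-path computation.

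Pick $s\in Q$ and define $D$, $I$, and $Y_r$ with respect to $x$ and $s$ in the current graph. Let $p$ be the predecessor of $s$ on $Q$. Every path from $s$ to $p$ closes to a cycle, so $D(p)\ge\gamma$. By Lemma 5(1), the intervals $I(v)$ for $v\in Q$ cover $(0,\gamma]$. Put
$$J(v)=\big(D(v)-y(v),\,D(v)\big]\qquad\text{and}\qquad J=\bigcup_{v\in Q}J(v).$$
Since $I(v)\setminus J(v)$ has length $z(v)$, the set $J$ has measure at least $\gamma-z(Q)>\delta$. Choose $a$ and $b$ such that $J\cap(0,a]$ and $J\cap(b,\infty)$ both have measure $\delta/3$. Then $b-a\ge\delta/3$. By Lemma 5(2), we find an $r\in(a,b)$ with $w(Y_r)\le3\,\mathrm{cost}(x)/\delta$. We delete $Y_r$ from the graph and add it to $Y$.

To bound the number of steps, consider the potential
$$\Phi=\sum_{(u,v)} y(u)\,y(v),$$
where the sum ranges over all pairs of remaining vertices such that the current graph has a path from $u$ to $v$. Initially, $\Phi\le t^2$.

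In the step above, let $A$ be the set of $u\in Q$ for which $J(u)$ meets $(0,a]$, and $B$ the set of $v\in Q$ for which $J(v)$ meets $(b,\infty)$. Then $y(A)\geq\delta/3$ and $y(B)\ge\delta/3$. Before the deletion, each pair $(u,v)\in A\times B$ is connected by a path along $Q$. Furthermore, $D(u)-x(u)<r<D(v)$. By Lemma 5(1), the pair no longer contributes to $\Phi$ after the deletion. This includes the case $u=v$, in which the vertex itself is deleted.

So, every step decreases $\Phi$ by at least $\delta^2/9$. Hence, there are at most $9t^2/\delta^2$ steps, which gives the bound on $w(Y)$. Every step deletes a vertex, so the procedure takes polynomial time. ∎

**Removing all summands.** We now remove summands one by one, starting with the most expensive one. Later steps require a higher precision $\delta$, but they use much cheaper vertices.

**Proposition 7.** *Let $t\ge1$, $C=(16t)^3$, and $j\ge0$. Let $x=x_1+\dots+x_j$, where for each $i$ we have $x_i\ge0$, $\sum_v x_i(v)\le t$, and $w\le C^i$ on the support of $x_i$. Assume that $x(P)+x(Q)\ge1$ for all lassos $(P,Q)$ from a vertex $u$. One can compute in polynomial time a subset $Y$ of the support of $x$ that meets all lassos from $u$ and satisfies*
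$$w(Y)\le3500\,t^3\,C^j.$$

*Proof.* For all $i\le j$, we have $\mathrm{cost}(x_1+\dots+x_i)\le t(C+\dots+C^i)\le2tC^i$.

First, apply Lemma 5(2) with $s=u$ to obtain an $r\in(0,1/2)$ with $w(Y_r)\le4tC^j$. Delete $Y_r$ and keep only the vertices that are still reachable from $u$. By Lemma 5(1), they all satisfy $D(v)<1/2$. The assumption on lassos now yields $x(Q)\ge1/2$ for every remaining cycle $Q$.

Next, for $m=1,\dots,j$, apply Lemma 6 to the current graph with
$$y=x_{j-m+1},\qquad z=x_1+\dots+x_{j-m},\qquad\gamma=2^{-m},\qquad\delta=2^{-m-1},$$
and delete the resulting set. Each application establishes the assumption of the next one. In the end, every cycle has length at least $2^{-j-1}$ with respect to the zero function, so no cycle is left. Hence, the union $Y$ of $Y_r$ and the sets from Lemma 6 meets all lassos from $u$.

The set deleted in step $m$ has weight at most
$$27t^2\cdot8^{m+1}\cdot2tC^{j-m+1}=3456\,t^3\,C^j\,(8/C)^{m-1}.$$
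As $8/C\le1/512$, we obtain $w(Y)\le\big(4+3456\cdot\tfrac{512}{511}\big)t^3C^j\le3500\,t^3C^j$. ∎

### 3.3 Computing explanations

For an MD-strategy $\rho$, let $\mathcal G^\rho$ be the graph obtained from $\mathcal G$ by removing the edges of $\Pi$ that $\rho$ does not choose and all edges that leave a target. So, $\rho$ wins from $u$ exactly if $\mathcal G^\rho$ has no lasso from $u$.

*Proof of Theorem 4.* If $\sigma$ is winning, we return $\emptyset$. Otherwise, let $C=(16t)^3$. We compute sets $\emptyset=W_0\subseteq W_1\subseteq\dots\subseteq W_{|V|}$ of vertices. When a vertex $u$ is added, it receives a set $E_u$ that is not changed afterwards. We maintain the following invariant:

$$\text{for all } u\in W_j,\text{ the set } E_u \text{ is an explanation from } u \text{ and } |E_u|\le C^j.\tag{$*$}$$

*The algorithm.* Round $j$ starts with $W_j=W_{j-1}$. For every $u\notin W_{j-1}$ and every MD-strategy $\rho$ with $d(\sigma,\rho)\le t$, consider the following linear constraints on functions $x_1,\dots,x_{j-1}\ge0$ and their sum $x$:

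- for each $i<j$, the function $x_i$ vanishes outside $W_i$ and $x_i(W_i)\le t$;
- $x(P)+x(Q)\ge1$ for all lassos $(P,Q)$ from $u$ in $\mathcal G^\rho$.

If they are feasible for some $\rho$, we take one such $\rho$ and one solution. We apply Proposition 7 to $\mathcal G^\rho$ with the weights $w(v)=|E_v|$ on $W_{j-1}$ and $w(v)=0$ elsewhere. By $(*)$, its assumptions are met. It returns a set $Y\subseteq W_{j-1}$. We add $u$ to $W_j$ and put
$$E_u=\{v\mid\rho(v)\ne\sigma(v)\}\ \cup\ \bigcup_{v\in Y}E_v .$$
After the last round, we return $E_{v_{\mathsf i}}$.

There are at most $(|\Delta|+1)^t$ strategies $\rho$. A violated lasso constraint can be found by computing, for each vertex $v$, a shortest path from $u$ to $v$ and a shortest cycle through $v$. So, each system can be solved in polynomial time by the ellipsoid method [13]. This gives the claimed running time.

*The invariant.* Starting in $u$, let $\Pi$ follow $\rho$ until the play visits a target or a vertex $v\in Y$. One of the two happens because $Y$ meets all lassos from $u$ in $\mathcal G^\rho$. In the second case, she continues with a winning strategy from $v$ that departs from $\sigma$ only in $E_v$. This shows that $E_u$ is an explanation from $u$. Moreover, $|E_u|\le t+3500\,t^3C^{j-1}\le C^j$.

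*The number of rounds.* Let $\tau$ be a winning MD-strategy with $d(\sigma,\tau)=k$, and let $R$ be the set of vertices reachable from $v_{\mathsf i}$ in $\mathcal G^\tau$. There is no cycle of $\mathcal G^\tau$ within $R$. By minimality, all $k$ vertices at which $\tau$ differs from $\sigma$ lie in $R$. List them so that no later vertex is reachable from an earlier one in $\mathcal G^\tau$. Split the list into consecutive blocks $B_1,\dots,B_m$ of size at most $t$, where $m=\lceil k/t\rceil$.

We prove the following claim by induction on $j\in\{1,\dots,m\}$: if $u\in R$ and no block $B_i$ with $i>j$ can be reached from $u$ in $\mathcal G^\tau$, then $u\in W_j$. Note that the claim implies $B_j\subseteq W_j$.

Let $u$ be such a vertex. Let $\rho$ agree with $\tau$ on $B_j$ and with $\sigma$ elsewhere. For $i<j$, let $x_i$ be the indicator function of $B_i$. The first group of constraints holds by the induction hypothesis. Suppose that a lasso constraint fails. Then $\mathcal G^\rho$ has an infinite walk from $u$ that avoids $B_1,\dots,B_{j-1}$. If a vertex of this walk is reachable from $u$ in $\mathcal G^\tau$, it lies in no block other than $B_j$. Hence, it has the same successors in $\mathcal G^\rho$ and $\mathcal G^\tau$. By induction along the walk, the whole walk lies in $\mathcal G^\tau$ and within $R$, which is impossible. So, the constraints are feasible and $u\in W_j$.

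For $j=m$, the claim gives $v_{\mathsf i}\in W_m$, and $(*)$ yields $|E_{v_{\mathsf i}}|\le C^{\lceil k/t\rceil}$. The last statement of the theorem follows because $(16t)^{3/t}$ tends to $1$. ∎

## 4 Lower bounds for reachability and safety

The lower bounds rest on the following reduction. We construct the required hash functions in Sec. 4.1, prove the theorem in Sec. 4.2, and draw the consequences in Sec. 4.3.

**Theorem 8.** *Given a graph $\Gamma$ with $n\geq 1$ nodes and integers $\kappa\ge2$ and $L\ge1$, one can construct an acyclic reachability game $\mathcal G_R$ and a safety game $\mathcal G_S$, both of which $\Pi$ can win, and MD-strategies $\sigma_R$ and $\sigma_S$ with the following properties.*

1. *If $\Gamma$ has a clique of size $\kappa$, then $\mathrm{opt}(\mathcal G_R,\sigma_R)<L\kappa^4$ and $\mathrm{opt}(\mathcal G_S,\sigma_S)\le2\kappa^4$.*
2. *Otherwise, both optima are at least $2^L$.*

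*The construction is deterministic and takes time $f(\kappa,L)\cdot n^{O(1)}$, where $f$ is computable and the exponent is an absolute constant.*

In both games, $\Pi$ announces hash values for the nodes of a clique. She then has to exhibit an edge for any two of these values. Without a clique, she can do so only by exploiting a collision. One could rule out collisions among $2^L$ nodes by letting the opponent choose from many hash functions. But then $\Pi$ would have to prepare many answers even if a clique exists. Instead, only the nodes that $\Pi$ has mentioned, and one initial node, can be used as keys.

### 4.1 Hash functions keyed by their arguments

Let $\mathbb K$ be the algebraic closure of $\mathbb F_2$ and consider maps $h_1,\dots,h_{2\kappa}\colon\mathbb K^\kappa\times\mathbb K^\kappa\to\mathbb K$. A *key* of a set $S\subseteq\mathbb K^\kappa$ is a pair $(x,i)$ with $x\in S$ and $1\le i\le2\kappa$. It is *colliding* if $y\mapsto h_i(x,y)$ is not injective on $S$. We want at most half of the keys of any small set to be colliding.

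**Lemma 9.** *Given $\kappa,M\ge1$, one can compute a number $e$ and polynomials $h_1,\dots,h_{2\kappa}$ in $2\kappa$ variables over $\mathbb F_{2^e}$ such that every $S\subseteq\mathbb K^\kappa$ with $|S|\le M$ has at most $\kappa|S|$ colliding keys.*

*Proof.* Let $\mathcal H$ be the $\mathbb K$-vector space of all tuples $h=(h_1,\dots,h_{2\kappa})$ of polynomials of total degree less than $M^2$. Such a polynomial can take arbitrary prescribed values at up to $M^2$ distinct points.

A *pattern* consists of a number $m\le M$, a set $P\subseteq\{1,\dots,m\}\times\{1,\dots,2\kappa\}$ of size $\kappa m+1$, and two distinct indices $b(a,i),c(a,i)\in\{1,\dots,m\}$ for every $(a,i)\in P$. There are finitely many patterns. For a pattern, let $Z\subseteq\mathcal H\times\mathbb K^{\kappa m}$ be the locally closed set of all $(h,x_1,\dots,x_m)$ such that the points $x_1,\dots,x_m\in\mathbb K^\kappa$ are distinct and
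$$h_i(x_a,x_{b(a,i)})=h_i(x_a,x_{c(a,i)})\qquad\text{for all }(a,i)\in P.$$
A tuple $h$ violates the lemma exactly if it lies in the projection of $Z$ to $\mathcal H$ for some pattern.

Fix distinct points $x_1,\dots,x_m$. By interpolation, all values $h_i(x_a,x_b)$ can be prescribed independently. The displayed equations involve pairwise disjoint pairs of these values. So, they are $\kappa m+1$ linearly independent conditions on $h$. Hence, every non-empty fiber of the projection $Z\to\mathbb K^{\kappa m}$ has dimension $\dim\mathcal H-\kappa m-1$. By the theorem on the dimension of fibers [22],
$$\dim Z\le\kappa m+(\dim\mathcal H-\kappa m-1)<\dim\mathcal H .$$
The projection of $Z$ to $\mathcal H$ is thus contained in a proper Zariski-closed subset. Finitely many such subsets do not cover $\mathcal H$. So, a suitable $h$ exists, and its coefficients lie in a finite subfield of $\mathbb K$.

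To find one, enumerate all $e$ and all tuples in $\mathcal H$ with coefficients in $\mathbb F_{2^e}$. Testing a tuple amounts to deciding whether finitely many systems of polynomial equations and inequations have a solution over $\mathbb K$. This is decidable, e.g., with Gröbner bases [6]. ∎

The polynomials do not depend on $n$, and they work over every finite extension of $\mathbb F_{2^e}$. The cost of the search therefore only affects the factor $f(\kappa,L)$.

### 4.2 The reduction

*Proof of Theorem 8.* Let $M=2^L$ and take $e$ and $h_1,\dots,h_{2\kappa}$ from Lemma 9. Let $\mathbb F\subseteq\mathbb K$ be the smallest extension of $\mathbb F_{2^e}$ with $|\mathbb F|^\kappa\ge n$. Then $|\mathbb F|^\kappa\le2^{e\kappa}n$, and $\mathbb F$ can be constructed by exhaustive search. We identify the nodes of $\Gamma$ with distinct points of $\mathbb F^\kappa$ and fix an arbitrary node $x_0$.

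*Construction.* The game $\mathcal G_R$ has two sinks $\top$ and $\bot$, which belong to the opponent, and the vertices listed below. Here, $x,y,z$ range over nodes of $\Gamma$, and $0\le\ell<L$, $1\le i\le2\kappa$, $a\in\mathbb F^\kappa$, $1\le p<q\le\kappa$, and $1\le m\le M$.

| vertex | owner | successors |
|---|---|---|
| $\langle x\rangle_\ell$ | opponent | $\langle x,i\rangle_\ell$ for all $i$ |
| $\langle x,i\rangle_\ell$ | $\Pi$ | $\langle x,i,a\rangle_\ell$ for all $a$; $c_1$; $\bot$ |
| $\langle x,i,a\rangle_\ell$ | opponent | $\langle x,i,a,p,q\rangle_\ell$ for all $p<q$ |
| $\langle x,i,a,p,q\rangle_\ell$ | $\Pi$ | $[y,z]_\ell$ for all adjacent $y,z$ with $h_i(x,y)=a_p$ and $h_i(x,z)=a_q$; $\bot$ |
| $[y,z]_\ell$ | opponent | $\langle y\rangle_{\ell+1}$; $\langle z\rangle_{\ell+1}$ |
| $c_m$ | $\Pi$ | $c_{m+1}$, where $c_{M+1}=\top$; $\bot$ |
| $\langle x\rangle_L$ | opponent | $\top$ |

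The initial vertex is $\langle x_0\rangle_0$, and $\Pi$ has to reach $\top$. The game $\mathcal G_S$ is obtained by omitting the last row and dropping the index $\ell$, so that $[y,z]$ leads back to $\langle y\rangle$ and $\langle z\rangle$. In $\mathcal G_S$, player $\Pi$ has to avoid $\bot$. The strategies $\sigma_R$ and $\sigma_S$ always move to $\bot$.

The game $\mathcal G_R$ is acyclic, and $\Pi$ can win both games through the chain $c_1,\dots,c_M$. As there are at most $2^{e\kappa}n$ vectors $a$, the construction meets the time bound. A winning MD-strategy has to depart from the given strategy at every vertex of $\Pi$ that it reaches, and it need not depart anywhere else. So, in both games, the optimum is the least number of vertices of $\Pi$ that are reachable under a winning MD-strategy.

*Property (1).* Let $y_1,\dots,y_\kappa$ form a clique. At $\langle x,i\rangle_\ell$, let $\Pi$ choose the vector $a$ with $a_p=h_i(x,y_p)$ for all $p$. She answers the subsequent challenge $(p,q)$ by $[y_p,y_q]_\ell$. This strategy wins $\mathcal G_R$, and the same choices win $\mathcal G_S$.

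Every reachable vertex $\langle x\rangle_\ell$ with $\ell<L$ accounts for
$$2\kappa\Big(1+\binom\kappa2\Big)\le\kappa^3$$
reachable vertices of $\Pi$. In $\mathcal G_R$, there is one such vertex for $\ell=0$ and there are $\kappa$ for each other $\ell$. The total is less than $L\kappa^4$. In $\mathcal G_S$, at most $\kappa+1$ vertices $\langle x\rangle$ are reachable, and the total is at most $2\kappa^4$.

*Property (2) for $\mathcal G_R$.* Assume that $\Gamma$ has no clique of size $\kappa$ and let $\tau$ be a winning MD-strategy. If $\tau$ reaches $c_1$, it reaches all of $c_1,\dots,c_M$, and we are done. So, assume that it does not.

For $0\le\ell\le L$, let $S_\ell$ be the set of nodes $x$ such that $\langle x\rangle_{\ell'}$ is reachable under $\tau$ for some $\ell'\le\ell$. Then $\{x_0\}=S_0\subseteq S_1\subseteq\dots\subseteq S_L$. We claim that, for $\ell<L$, every pair $(x,i)$ with $x\in S_\ell$ is a colliding key of $S_{\ell+1}$.

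To see this, take $\ell'\le\ell$ such that $\langle x\rangle_{\ell'}$ is reachable, and let $a$ be the vector chosen by $\tau$ at $\langle x,i\rangle_{\ell'}$. For all $p<q$, the strategy $\tau$ provides adjacent nodes $y,z\in S_{\ell+1}$ with $h_i(x,y)=a_p$ and $h_i(x,z)=a_q$. Suppose that $h_i(x,\cdot)$ is injective on $S_{\ell+1}$. Then each $a_p$ has a unique preimage $y_p$ in $S_{\ell+1}$, and the answer to $(p,q)$ must consist of $y_p$ and $y_q$. So, $y_1,\dots,y_\kappa$ are pairwise adjacent, and in particular distinct. This contradiction proves the claim.

If $|S_{\ell+1}|\le M$, the claim and Lemma 9 give $2\kappa|S_\ell|\le\kappa|S_{\ell+1}|$. In any case, $|S_{\ell+1}|\ge\min\{2|S_\ell|,M\}$. By induction, $|S_{L-1}|\ge2^{L-1}$. Each node in $S_{L-1}$ accounts for at least $2\kappa$ reachable vertices of $\Pi$, so there are at least $2^L$ of them.

*Property (2) for $\mathcal G_S$.* Again, we may assume that a winning MD-strategy $\tau$ does not reach $c_1$. Let $S$ be the non-empty set of nodes $x$ for which $\langle x\rangle$ is reachable under $\tau$. All nodes in the answers of $\tau$ at reachable vertices belong to $S$. By the argument above, all $2\kappa|S|$ keys of $S$ are colliding. Lemma 9 implies $|S|>M$, so more than $2^L$ vertices of $\Pi$ are reachable. ∎

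### 4.3 The attainable bounds

**Theorem 10.** *Assume $\mathrm{FPT}\ne\mathrm W[1]$ and let $g$ be a bound. For reachability games, the following are equivalent:*

1. *There is a $g$-approximation running in polynomial time.*
2. *There is a $g$-approximation for acyclic games running in FPT time.*
3. *The bound $g$ is exponential.*

*For safety games, there is no $g$-approximation running in FPT time.*

*Proof.* Clearly, (1) implies (2).

Assume (3). By Theorem 4 with a sufficiently large $t$, there are a constant $k_0$ and a polynomial-time algorithm whose output has size at most $g(k)$ whenever $k>k_0$. Before running it, we test all sets of at most $k_0$ vertices in order of increasing size and return the first explanation found, if any. This proves (1).

Now assume (2) and suppose that $g$ is not exponential. We show how to decide whether a graph has a clique of size $\kappa\ge2$. There are infinitely many $K$ with $g(K)<2^{K/(2\kappa^4)}$. As $g$ is computable, we can find such a $K\ge\kappa^4$ from $\kappa$ alone. For $L=\lfloor K/\kappa^4\rfloor$, we have $L\kappa^4\le K$ and $g(K)<2^L$.

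We construct $(\mathcal G_R,\sigma_R)$ by Theorem 8 and run the approximation for as many steps as it may take when the optimum is $K$. If a clique exists, it returns an explanation of size at most $g(K)$ within this time. Otherwise, no explanation of this size exists. So, the clique problem is fixed-parameter tractable, contrary to the assumption.

For safety games, the same argument applies to $(\mathcal G_S,\sigma_S)$ with $K=2\kappa^4$ and the least $L$ with $2^L>g(K)$. ∎

**Remark 11.** The lower bounds persist if every vertex has at most two successors. Vertices of the opponent are replaced by binary trees. A vertex of $\Pi$ with successors $s_1,\dots,s_m,\bot$ is replaced by a chain of $m$ vertices of $\Pi$, the $j$-th of which has an additional edge to $s_j$. The given strategy follows the chain to $\bot$. Selecting a successor $s_j$ still takes one change, so the optimum is unaffected.

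**Smallest strategies and shortest derivations.** The *size* of an MD-strategy is the number of vertices of $\Pi$ that occur on its plays before a target is visited. A *derivation* of an atom from a set of propositional definite Horn clauses is a sequence of atoms that ends in this atom, where each member is the head of a clause whose body atoms occur earlier. Definition 3 applies to the corresponding minimization problems in the obvious way.

**Corollary 12.** *Assume $\mathrm{FPT}\ne\mathrm W[1]$ and let $g$ be a bound. Smallest winning MD-strategies in reachability games and shortest Horn derivations have a $g$-approximation in polynomial time if $g$ is exponential, and none in FPT time otherwise. Smallest winning MD-strategies in safety games have no $g$-approximation in FPT time.*

*Proof.* Add a losing sink as a successor of all vertices of $\Pi$, and let $\sigma$ always move there. Then $\mathrm{opt}$ is the minimum size of a winning MD-strategy, and an explanation $E$ yields a winning MD-strategy of size at most $|E|$. The games of Theorem 8 already have this form. So, the statements on strategies follow as in Theorem 10.

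Horn clauses define a reachability game in which $\Pi$ selects a clause with the current atom as its head and the opponent selects a body atom. Clauses with an empty body are targets, and atoms without a clause lead to a losing sink. A winning MD-strategy of size $m$ yields a derivation of length $m$ by topological sorting. A derivation of length $m$ yields a winning MD-strategy of size at most $m$. This gives the upper bound.

For the lower bound, take $v_{\mathsf i}$ and the vertices of $\Pi$ in $\mathcal G_R$ as atoms. For a vertex $s$, let $N(s)$ consist of the vertices that are the first vertex of $\Pi$ on some path from $s$. Take the clause with head $v_{\mathsf i}$ and body $N(v_{\mathsf i})$. For every edge $(v,s)$ with $v\in V_\Pi$ and $s\ne\bot$, add the clause with head $v$ and body $N(s)$. The shortest derivation of $v_{\mathsf i}$ has length $\mathrm{opt}(\mathcal G_R,\sigma_R)+1$. This is at most $L\kappa^4$ if a clique exists and greater than $2^L$ otherwise, so the proof of Theorem 10 applies. ∎

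**Remark 13.** In [20], a set of vertices is a *counterfactual cause* if a losing play of $\sigma$ visits it, it can be avoided, and all closest MD-strategies that avoid it are winning. Theorem 13 of [20] states that this can be checked in polynomial time for the Hamming strategy distance in acyclic games. For arbitrary acyclic arenas, in which paths may merge, this would imply $\mathrm P=\mathrm{NP}$, as the following reduction from vertex cover shows.

Take a graph with $m\geq 1$ edges and a number $b$. Every vertex of $\Pi$ has an edge to a losing sink $\bot$, which $\sigma$ chooses. Initially, $\Pi$ can select one of two branches. In the first, the opponent picks an edge of the graph, $\Pi$ moves to one of its endpoints, and from there she moves to the target. The second is a chain of $m+b+1$ vertices of $\Pi$ that ends in another losing sink. Avoiding $\bot$ in the first branch wins and takes $1+m+c$ changes, where $c$ is the minimum size of a vertex cover. Avoiding $\bot$ in the second branch loses and takes $2+m+b$ changes. So, $\{\bot\}$ is a cause exactly if $c\le b$.

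## 5 Small explanations for ω-regular objectives

We now show that reachability and safety are representative of all ω-regular objectives that are not clopen. The objective is fixed, so constants may depend on it. The given strategy $\sigma$ is still memoryless, but the winning strategy in Definition 2 may use memory at the vertices of the explanation.

**Theorem 14.** *Fix an ω-regular objective $\Omega$.*

1. *If $\Omega$ is clopen, there is a polynomial-time $g$-approximation for some polynomial $g$.*
2. *If $\Omega$ is open but not closed, there is a polynomial-time $g$-approximation for every exponential bound $g$. Unless $\mathrm{FPT}=\mathrm W[1]$, no other bound $g$ has a $g$-approximation in FPT time.*
3. *If $\Omega$ is not open, then, unless $\mathrm{FPT}=\mathrm W[1]$, no bound $g$ has a $g$-approximation in FPT time.*

*Proof.* Let $k=\mathrm{opt}(\mathcal G,\sigma)$.

*Upper bound for open objectives.* Take a complete deterministic automaton with state set $A$ for the good prefixes of $\Omega$. Its product with $\mathcal G$ is a reachability game on $V\times A$, to which $\sigma$ lifts as an MD-strategy. Plays and strategies of the two games correspond to each other, and winning is preserved. If $E$ is an explanation in $\mathcal G$, then $E\times A$ is one in the product. Conversely, the projection to $V$ of an explanation in the product is an explanation in $\mathcal G$.

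So, the optimum of the product is at most $|A|k$. As $|A|$ is a constant, Theorem 4 yields explanations of size $O((1+\varepsilon)^k)$ for every fixed $\varepsilon>0$. Small values of $k$ are handled by exhaustive search as in the proof of Theorem 10.

*Upper bound for clopen objectives.* Let membership in $\Omega$ depend only on the first $h\ge1$ letters. We use the automaton that stores the prefix read so far, up to length $h$. Vertices of the product at which $h$ letters have been read are turned into sinks of the opponent. They are targets if the stored prefix is good. The resulting reachability game $\mathcal G'$ is acyclic, and its optimum $k'$ is at most $|A|k$. The *height* of a vertex, i.e., the maximal number of edges on a path from it to a sink, is at most $h$.

We compute explanations $E_u$ from $u$ in order of increasing height. Targets receive $E_u=\emptyset$, and $E_u$ remains undefined for the other sinks. For a vertex $u$ that is not a sink, give every vertex $v$ of smaller height the weight $|E_v|$ if $E_v$ is defined. All other vertices have infinite weight. For each $\rho$ that differs from $\sigma$ at most at $u$, compute a minimum-weight set $Y$ that meets all paths in $\mathcal G'^{\rho}$ from $u$ to a non-target sink. This is a minimum cut problem. If the best such $Y$ has finite weight, put
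$$E_u=(\{u\}\cap V_\Pi)\cup\bigcup_{v\in Y}E_v.$$
As in the proof of Theorem 4, this is an explanation from $u$.

Let $\tau$ be a winning MD-strategy with $k'$ changes. We show by induction that every vertex $u$ of height $j$ that is reachable under $\tau$ receives a set with $|E_u|\le(k'+1)^j$. A reachable sink is a target, so this holds for $j=0$. For $j>0$, let $\rho$ follow $\tau$ at $u$ and $\sigma$ elsewhere. The changed vertices other than $u$ that are reachable from $u$ under $\tau$ form a suitable set $Y$, because a path from $u$ in $\mathcal G'^\rho$ that avoids them is consistent with $\tau$. Hence, $|E_u|\le1+k'(k'+1)^{j-1}\le(k'+1)^j$. Projecting the set of the initial vertex to $V$ gives an explanation of size at most $(|A|k+1)^h$.

*Lower bound for objectives that are not open.* The words of $\Omega$ without a good prefix form a non-empty ω-regular language. So, there is such a word of the form $\alpha\beta^\omega$. As $\Omega$ has finitely many residuals, we may extend $\alpha$ by a power of $\beta$ and replace $\beta$ by a power of itself so that $\alpha$ and $\alpha\beta$ have the same residual. Since $\alpha$ is not a good prefix, there is an ultimately periodic word $\zeta$ with $\alpha\zeta\notin\Omega$. Thus,
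$$\alpha\beta^\omega\in\Omega\qquad\text{and}\qquad\alpha\beta^j\zeta\notin\Omega\ \text{ for all }j\ge0.$$

We transform the game $\mathcal G_S$ of Theorem 8 as follows. A path with trace $\alpha$ is put in front of the initial vertex. The target $\bot$ is replaced by a lasso with trace $\zeta$. Every other vertex $v$ is replaced by a path with trace $\beta$. The first vertex of this path inherits the incoming edges of $v$, and the last vertex inherits the owner and the outgoing edges. All other new vertices belong to the opponent.

Plays that avoided the target now have trace $\alpha\beta^\omega$, and the other plays have a trace $\alpha\beta^j\zeta$. So, winning strategies and explanations are preserved, while the game grows by a constant factor. The lower bound follows as in Theorem 10.

*Lower bound for objectives that are not closed.* The same argument, applied to the complement of $\Omega$, provides words with $\alpha\beta^\omega\notin\Omega$ and $\alpha\beta^j\zeta\in\Omega$ for all $j$. We apply the same transformation to $\mathcal G_R$, whose target is $\top$. Again, explanations are preserved, and the lower bound follows as in Theorem 10. ∎

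## 6 Conclusion and Outlook

If a memoryless strategy for a fixed open ω-regular objective contains few mistakes, an explanation whose size is independent of the game can be found in polynomial time. Unless $\mathrm{FPT}=\mathrm W[1]$, no other ω-regular objective admits a computable guarantee of this kind, and for reachability the attainable bounds are exactly the exponential ones. Reachability and safety games are solved by the same attractor computation, but they behave very differently when a failure is to be explained.

Several questions remain. We have not optimized the constants in Theorem 4, and they are too large for direct practical use. The theorem attains size $O(2^{\varepsilon k})$ with a running time of degree $O(\varepsilon^{-1}\log\varepsilon^{-1})$, and we do not know the best possible degree. For clopen objectives, we have only given an upper bound. Furthermore, our results concern the Hamming strategy distance. Whether comparable guarantees exist for the Hausdorff-inspired distance $d^*$ of [20] is open. Finally, Theorem 4 also covers acyclic safety games, as avoiding the target then amounts to reaching a safe sink without visiting it. It would be useful to identify weaker restrictions on the arena under which failures of safety controllers have small, efficiently computable explanations.
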